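# Gromov's reconstruction theorem without labels: sorted distances determine compact mm spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gromov's reconstruction theorem recovers a metric measure space (mm space) from the laws of the distance matrices of its samples. We prove that, for compact spaces, the positions of the entries can be forgotten: the laws of the sorted lists of pairwise distances, for any infinite set of sample sizes, determine a compact mm space among all mm spaces. No genericity, dimension or density assumption is needed. Noncompact spaces are determined if, for every sample size, the smallest masses of balls around the sample points are recorded along with the list. We derive a metric on compact mm spaces that uses only sorted distances, metrizes Gromov-weak convergence and has a parametric empirical rate. We also construct one increasing, discontinuous function $f$ such that the laws of the real variables $\sum_{i<j\le r}f(d(X_i,X_j))$ determine every compact mm space. This fails for every convex increasing $f$, and in particular for the sum of the distances.

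**Keywords and phrases** metric measure spaces, reconstruction, unlabelled distances, shape signature, characteristic function

## 1 Introduction

A distance matrix holds two kinds of information about a dataset: the values of the distances, and the labels that tell which values share a datapoint. Sorting the entries, or drawing their histogram, keeps only the values. We ask whether the laws of such unlabelled summaries still identify the space from which the data were drawn.

An *mm space* $\Xi_X=(X,d,P_X)$ is a complete separable metric space with a Borel probability measure of full support. Two mm spaces are *isomorphic* if a bijective isometry carries one measure to the other. Gromov [10] proved that the laws of the distance matrices of $r$-samples, $r\ge2$, form a complete invariant. Other proofs were given by Vershik [19] and by Brécheteau and Verdebout [4], who use the theorem to build a metric and statistical procedures. Topological and quantitative versions appear in [9] and [7]. All these results use labelled matrices.

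Less is known without labels. The law of a single distance is the shape signature of [17]. It is not a complete invariant [9, Example 2.5], and Mémoli and Needham [13] study what it retains. The closest positive results concern finite Euclidean configurations. Boutin and Kemper [3] showed that a generic configuration of at least $k+2$ points of $\mathbb R^k$ is determined, among configurations in $\mathbb R^k$, by its unlabelled distances. Gortler, Theran and Thurston [8] extended this to incomplete sets of distances. These arguments recover the labels from algebraic relations between Euclidean distances, which are absent in a general metric space. More recently, laws of general functions of the distance matrix were studied in [1]. Hur, Khoo and Wang [11] obtained a metric on compact mm spaces from the joint distances to two reference points, which again requires labels.

We prove that the laws of the sorted distances determine every compact mm space (Theorem 2). To our knowledge this is new. The labels of an individual sample cannot in general be recovered, so the proof works with laws throughout. For noncompact spaces we need one additional observation (Corollary 4), and we do not know whether it can be dropped.

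Section 2 contains the reconstruction theorem and the resulting metric. Section 3 asks whether the list can be reduced further, to a single real number. Auxiliary lemmas and the remaining proofs are in Appendix A.

## 2 Reconstruction and comparison of mm spaces from sorted distances

### 2.1 A reconstruction theorem without labels

#### 2.1.1 The theorem

We write $d$ for the metric of every space. A *list* is a finite multiset of nonnegative numbers, identified with the vector of its elements in nondecreasing order. Sorting is 1-Lipschitz for both the supremum norm and the Euclidean norm. For $\mathbf x\in X^r$, let $\Lambda(\mathbf x)$ be the list of the $\binom r2$ numbers $d(x_i,x_j)$, $i<j$.

Let $X_1,\dots,X_r$ be independent with law $P_X$. We denote by $P_{X,r}$ the law of the matrix $(d(X_i,X_j))_{i<j}$, and by $Q_{X,r}$ the law of $\Lambda(X_1,\dots,X_r)$. Equivalently, $Q_{X,r}$ is the law of the empirical shape signature of the sample.

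▶ **Theorem 1** (Gromov [10, 3½.5]; see also [4, Theorem 1]). *Two mm spaces are isomorphic if and only if $P_{X,r}=P_{Y,r}$ for every $r\ge2$.*

Our main result replaces $P_{X,r}$ by $Q_{X,r}$. We write $\mathrm{TV}$ for the total variation distance.

▶ **Theorem 2** (Reconstruction without labels). *Let $\Xi_X$ be a compact mm space and $\Xi_Y$ any mm space. The following statements are equivalent:*

1. *$\Xi_X$ and $\Xi_Y$ are isomorphic.*
2. *$Q_{X,r}=Q_{Y,r}$ for every $r\ge2$.*
3. *$Q_{X,r}=Q_{Y,r}$ for infinitely many $r$.*
4. *$\liminf_{r\to\infty}r^A\,\mathrm{TV}(Q_{X,r},Q_{Y,r})=0$ for every $A>0$.*

No joint law of different sample sizes is used. The passage from point 3 to point 2 is not a marginalization, because the list of a sample does not determine the lists of its subsamples.

▶ **Example 3.** Give a finite graph the uniform measure, with distance 1 between adjacent vertices and 2 between other distinct vertices. The list of a sample then amounts to two integers: the number of equal pairs and the number of adjacent pairs. For instance, four distinct vertices have the same list whether they induce a path, a star, or a triangle and an isolated vertex. By Theorem 2, the laws of this pair of integers nevertheless determine the graph.

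For an arbitrary mm space, let
$$\beta_r(k)=\min_{i\le r}P_X\big(\bar B(X_i,1/k)\big),\qquad k\ge1,$$
where $\bar B$ denotes a closed ball. These numbers carry no labels either.

▶ **Corollary 4.** *Two mm spaces, compact or not, are isomorphic if and only if the pair $\big(\Lambda(X_1,\dots,X_r),(\beta_r(k))_{k\ge1}\big)$ has the same law in both spaces for every $r\ge2$.*

The proof is in Section A.2.1. By the law of large numbers, this pair is almost surely a function of the distance matrix of an infinite sample. Corollary 4 therefore strengthens Theorem 1 on its whole domain.

#### 2.1.2 Proof of the theorem

The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ are clear. Assume point 4. By Lemma 9, point 2 holds and $Y$ is compact. We shall prove that $P_{X,r}=P_{Y,r}$ for all $r$.

Here is the idea. When many sample points nearly coincide, their distances to the other points occur with high multiplicity and can be picked out of the list. Such a cluster acts as one labelled point. Its location, however, is biased towards the places where small balls are heaviest, and these may form a null set. We therefore remove a little mass near these places, replace it by labelled mass, and repeat. A compactness argument shows that all the mass can be transferred in this way.

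**Records.** Let $L$ bound both diameters. For $\mathbf o\in X^s$ (labelled points) and $\mathbf x\in X^m$ (unlabelled points), with $s,m\ge0$, define the *record*
$$R(\mathbf o;\mathbf x)=\Big((d(o_i,o_j))_{i<j\le s},\ (A_i)_{i\le s},\ \Lambda(\mathbf x)\Big),$$
where $A_i$ is the list of the numbers $d(o_i,x_a)$, $a\le m$. Each $A_i$ is sorted separately. Let $\mathcal R_{s,m}$ be the set of all arrays of this shape with entries in $[0,L]$, whether or not they come from points. It is compact for the supremum norm. Records in $Y$ are defined in the same way.

Measures are finite and nonnegative, $|\lambda|$ is the mass of $\lambda$, and primes indicate objects on $Y$. For measures $\alpha$ on $X^s$ and $\lambda$ on $X$, write
$$(\alpha,\lambda)\approx(\alpha',\lambda')\quad\text{if}\quad R_\sharp(\alpha\otimes\lambda^{\otimes m})=R_\sharp(\alpha'\otimes\lambda'^{\otimes m})\ \text{ for every }m\ge0.$$
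A zeroth tensor power is the unit mass $1$ on a point, and $\lambda\approx\lambda'$ means $(1,\lambda)\approx(1,\lambda')$. Thus point 2 reads $P_X\approx P_Y$.

The relation $\approx$ passes to weak limits, since $R$ is continuous. For fixed $\lambda,\lambda'$, it is preserved by nonnegative linear combinations of pairs $(\alpha,\alpha')$, and by applying the same permutation of coordinates to $\alpha$ and $\alpha'$.

Given $\lambda\approx\lambda'$, a *pin* for $(\lambda,\lambda')$ is a pair $(\nu,\nu')$ of probability measures on $X$ and $Y$ such that, for all $s\ge0$ and all measures $\alpha,\alpha'$ on $X^s,Y^s$,
$$(\alpha,\lambda)\approx(\alpha',\lambda')\ \Longrightarrow\ (\alpha\otimes\nu,\lambda)\approx(\alpha'\otimes\nu',\lambda').$$
A pin allows us to add a labelled point, and it can be used repeatedly.

**A maximal amount of labelled mass.** For a signed measure $\sigma$, let $\|\sigma\|$ be the supremum of $\int g\,d\sigma$ over 1-Lipschitz functions with $|g|\le1$. This norm metrizes weak convergence of nonnegative measures.

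Fix $\eta>0$. Let $\mathcal S_\eta$ be the set of quadruples of measures $(\pi,\lambda,\pi',\lambda')$ such that
$$|\pi|=|\pi'|=1-|\lambda|=1-|\lambda'|,\tag{1}$$
$$(\pi^{\otimes s},\lambda)\approx(\pi'^{\otimes s},\lambda')\quad\text{for every }s\ge0,\tag{2}$$
$$\|P_X-\pi-\lambda\|\le\eta|\pi|,\qquad\|P_Y-\pi'-\lambda'\|\le\eta|\pi|.\tag{3}$$
This set is weakly compact and contains $(0,P_X,0,P_Y)$. Choose an element that maximizes $|\pi|$. We claim that $\lambda=0$.

Suppose that $\lambda\ne0$. By (2) with $s=0$, we have $\lambda\approx\lambda'$. Lemma 11 provides a pin $(\nu,\nu')$ for $(\lambda,\lambda')$ with $\operatorname{Supp}\nu\subset\operatorname{Supp}\lambda$. For $\theta>0$, set
$$\varphi_\theta(u)=\max(1-u/\theta,0),\qquad \kappa_\theta(x)=\int\varphi_\theta(d(z,x))\,d\nu(z),\qquad c_\theta=\int\kappa_\theta\,d\lambda,\tag{4}$$
and define $\kappa'_\theta,c'_\theta$ from $\nu',\lambda'$. By Lemma 12, $c_\theta=c'_\theta>0$, and there are a pin $(\tau,\tau')$ for $(\lambda,\lambda')$ and a number $\theta>0$ with
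$$\|\kappa_\theta\lambda/c_\theta-\tau\|\le\eta/2,\qquad\|\kappa'_\theta\lambda'/c_\theta-\tau'\|\le\eta/2.$$

For $t>0$, put $\lambda_t=e^{-t\kappa_\theta}\lambda$ and $\lambda'_t=e^{-t\kappa'_\theta}\lambda'$. Lemma 13 gives $\lambda_t\approx\lambda'_t$. Hence the removed mass $b_t=|\lambda|-|\lambda_t|>0$ is the same on both sides. As $t\to0$, the measure $(\lambda-\lambda_t)/b_t$ tends to $\kappa_\theta\lambda/c_\theta$ in total variation, and likewise on $Y$. We can therefore fix $t>0$ such that
$$\|\lambda-\lambda_t-b_t\tau\|\le\eta b_t,\qquad\|\lambda'-\lambda'_t-b_t\tau'\|\le\eta b_t.\tag{5}$$

Set $\pi_t=\pi+b_t\tau$ and $\pi'_t=\pi'+b_t\tau'$. The quadruple $(\pi_t,\lambda_t,\pi'_t,\lambda'_t)$ satisfies (1). It satisfies (3) by (5) and the triangle inequality.

To check (2), apply the pin $(\tau,\tau')$ $j$ times to the original relation (2). This gives
$$(\pi^{\otimes(s-j)}\otimes\tau^{\otimes j},\lambda)\approx(\pi'^{\otimes(s-j)}\otimes\tau'^{\otimes j},\lambda'),\qquad0\le j\le s.$$
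Expanding the tensor powers, we obtain $(\pi_t^{\otimes s},\lambda)\approx(\pi_t'^{\otimes s},\lambda')$. Lemma 13 then yields $(\pi_t^{\otimes s},\lambda_t)\approx(\pi_t'^{\otimes s},\lambda'_t)$. The new quadruple thus belongs to $\mathcal S_\eta$, and $|\pi_t|>|\pi|$. This contradiction proves the claim.

**End of the proof.** For every $\eta>0$ we have found probability measures $\pi,\pi'$ with $\|P_X-\pi\|\le\eta$ and $\|P_Y-\pi'\|\le\eta$. By (2) with $m=0$, their labelled distance matrices have the same law for every sample size $s$. Letting $\eta\to0$ gives $P_{X,s}=P_{Y,s}$ for every $s$, and Theorem 1 gives point 1. ◀

### 2.2 A metric based on sorted distances

#### 2.2.1 Convergence of mm spaces

A sequence $(\Xi_{Y_n})$ converges *Gromov-weakly* to $\Xi_X$ if $P_{Y_n,r}\to P_{X,r}$ weakly for every $r$ [9]. When the limit is compact, labels can be dropped here too.

▶ **Proposition 5.** *Let $\Xi_X$ be a compact mm space and $\Xi_{Y_n}$ arbitrary mm spaces. Then $\Xi_{Y_n}\to\Xi_X$ Gromov-weakly if and only if $Q_{Y_n,r}\to Q_{X,r}$ weakly for every $r\ge2$.*

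The proof is in Section A.2.2.

#### 2.2.2 Definition and stability of the metric

We apply the construction of [4, Section 2.2] to sorted distances. Let $w_r>0$ satisfy $\sum_{r\ge2}rw_r<\infty$. Let $\xi_r$ be a random vector of $\mathbb R^{\binom r2}$ with uniform direction and independent standard exponential norm. Writing $\widehat Q$ for the characteristic function of $Q$, set
$$\mathrm d^{\uparrow}(\Xi_X,\Xi_Y)=\sum_{r\ge2}w_r\,\mathbb E\big|\widehat Q_{X,r}(\xi_r)-\widehat Q_{Y,r}(\xi_r)\big|.$$
We compare it with the Gromov-Wasserstein distance [12], normalized as
$$\mathrm{GW}_2^2(\Xi_X,\Xi_Y)=\inf_\gamma\iint|d(x,\tilde x)-d(y,\tilde y)|^2\,d\gamma(x,y)\,d\gamma(\tilde x,\tilde y),$$
where $\gamma$ ranges over couplings of $P_X$ and $P_Y$.

▶ **Proposition 6.** *The function $\mathrm d^\uparrow$ is a pseudo-metric on mm spaces, with the following properties.*

1. *If $\Xi_X$ is compact, then $\mathrm d^\uparrow(\Xi_{Y_n},\Xi_X)\to0$ if and only if $\Xi_{Y_n}\to\Xi_X$ Gromov-weakly. In particular, $\mathrm d^\uparrow$ is a metric on isomorphism classes of compact mm spaces.*
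2. *$\mathrm d^\uparrow\le\Big(\sum_{r\ge2}w_r\binom r2^{1/2}\Big)\mathrm{GW}_2$.*
3. *If $\widehat\Xi_n$ is the empirical mm space of an $n$-sample from any mm space $\Xi_X$, then $\mathbb E\,\mathrm d^\uparrow(\Xi_X,\widehat\Xi_n)\le\frac3{\sqrt n}\sum_{r\ge2}rw_r$.*

The proof is in Section A.2.3. Points 2 and 3 are routine counterparts of [4, Propositions 4 and 6]. Point 1 is the part that needs Theorem 2.

## 3 Reconstruction from one real statistic

For $f:\mathbb R_+\to\mathbb R_+$, let $U_r(f)=\sum_{i<j\le r}f(d(X_i,X_j))$.

### 3.1 A statistic that suffices

Enumerate the positive rationals as $(q_n)_{n\ge1}$ and set
$$f_*(u)=\sum_{n\ge1}2^{-n^2}\mathbf 1_{u>q_n}.$$
This function is bounded, strictly increasing and discontinuous. Using lacunary series to prevent additive coincidences is a classical device; see [14].

▶ **Corollary 7.** *Let $\Xi_X$ be a compact mm space and $\Xi_Y$ any mm space. If $U_r(f_*)$ has the same law in both spaces for infinitely many $r$, then they are isomorphic.*

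The proof is in Section A.3.1.

### 3.2 Statistics that do not suffice

▶ **Proposition 8.** *Let $f:\mathbb R_+\to\mathbb R_+$ be convex and strictly increasing. There are two non-isomorphic compact mm spaces in which $U_r(f)$ has the same law for every $r\ge2$.*

For $f(u)=u$, the characteristic functions of $P_{X,r}$ and $P_{Y,r}$ then agree at every diagonal frequency $(t,\dots,t)$, for every $r$. The statistics $\mathrm d^{\mathrm{boot},R}$ in the experiments of [4, Section 3] use only such frequencies. Adding more sample sizes and more diagonal frequencies therefore cannot make them separate all compact spaces.

The example is a space of paths of the O'Connell–Yor polymer [16]. The required identity is a moment form of the known symmetry of the polymer partition function in its drifts; see [15], [2, Section 5.2] and, for related models, [18]. Our contribution here is its interpretation for mm spaces. Section A.3.2 gives a direct proof that uses no polymer theory.

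## 4 Conclusion and Perspectives

For compact mm spaces, the labels in Gromov's theorem are redundant, both for reconstruction and for convergence. Three questions are left open.

First, can the ball masses be removed from Corollary 4? In a noncompact space, the clusters used in Lemma 11 may leave every compact set. Second, how large must $r$ be to separate two given spaces? Our proof uses rare events and gives no bound. Third, is there a continuous function with the property of $f_*$ in Corollary 7?

## A Proofs

### A.1 Lemmas for Theorem 2

Two ingredients have classical relatives. Fixing a variable by repeating it, and separating counts by their sizes, are familiar in counting complexity, where the word "pinning" is used [6]. The maximality argument of Section 2.1.2 is of the kind used for flow invariance [5].

In Lemmas 10–13, both $X$ and $Y$ are compact.

#### A.1.1 Lemma 9 and its proof

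▶ **Lemma 9.** *In Theorem 2, point 4 implies point 2, and point 2 implies that $Y$ is compact.*

**Proof.** Let $g$ be bounded and continuous on $\mathbb R_+$, and let $k\ge1$. Expand $U_r(g)^k$ and group the terms by the set of indices they involve. For every $r\ge2$ this gives
$$\mathbb E\,U_r(g)^k=\sum_{v=2}^{2k}a_v\binom rv,$$
with coefficients $a_v$ independent of $r$. The difference $\Delta(r)$ between these moments in $X$ and in $Y$ is thus a polynomial in $r$. Moreover,
$$|\Delta(r)|\le2\,r^{2k}\|g\|_\infty^k\,\mathrm{TV}(Q_{X,r},Q_{Y,r}).$$
Under point 4, $\liminf|\Delta(r)|=0$, so $\Delta$ is the zero polynomial.

Since $U_r(g)$ is bounded, $\mathbb Ee^{-U_r(g)}$ is the same in both spaces for every $r$ and $g$. These expectations give the Laplace functional of the point process $\sum_{i<j\le r}\delta_{d(X_i,X_j)}$, which determines its law. This proves point 2.

Now let $\varepsilon>0$. By compactness there is an $r$ such that any $r$ points of $X$ include a pair at distance at most $\varepsilon$. By point 2, almost every $r$-sample of $Y$ has this property. The tuples without it form an open subset of $Y^r$, which must be empty because $P_Y$ has full support. So $Y$ is totally bounded. It is complete, hence compact. ◀

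#### A.1.2 Lemma 10 and its proof

▶ **Lemma 10** (Decoding). *Let $s,m\ge0$, let $N\ge(m+2)^2$, and let $F$ be continuous on $\mathcal R_{s+1,m}$. There are continuous functions $F_1$ on $\mathcal R_{s,N+m}$ and $F_2$ on $\mathcal R_{s+1,m+1}$ such that, in both $X$ and $Y$,*
$$F(R(\mathbf o,z;\mathbf x))=F_1\big(R(\mathbf o;\underbrace{z,\dots,z}_{N},\mathbf x)\big)=F_2(R(\mathbf o,z;z,\mathbf x)).$$

**Proof.** Write an element of $\mathcal R_{s+1,m}$ as $(D,(t_i),(A_i),A,B)$, with $i\le s$. Here $D$ holds the distances between the first $s$ labelled points, and $t_i$ is the distance from the $i$th to the last one. The lists $A_i$ and $A$ belong to these labelled points, and $B$ is the list of distances between unlabelled points.

Let $+$ denote multiset union and $N\cdot A$ the union of $N$ copies of $A$. Define two continuous maps by the values
$$I=\Big(D,\ (A_i+N\cdot\{t_i\}),\ B+N\cdot A+\tbinom N2\cdot\{0\}\Big),$$
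$$J=\big(D,\ (t_i),\ (A_i+\{t_i\}),\ A+\{0\},\ B+A\big).$$
They send $R(\mathbf o,z;\mathbf x)$ to the arguments of $F_1$ and $F_2$ in the statement.

The map $J$ is injective: recover $A$ and the $A_i$ by subtraction, and then $B$. For $I$, first remove $\binom N2$ zeros from the last list. The lists $A_i$ and $B$ have fewer than $N$ elements. So, on dividing all multiplicities by $N$, the quotients give $t_i$ and $A$, and the remainders give $A_i$ and $B$. Thus $I$ is injective too.

Both maps are therefore homeomorphisms onto compact images. By Tietze's theorem, $F\circ I^{-1}$ and $F\circ J^{-1}$ have continuous extensions $F_1$ and $F_2$. ◀

#### A.1.3 Lemma 11 and its proof

▶ **Lemma 11** (Existence of a pin). *If $\lambda\approx\lambda'$ and $\lambda\ne0$, there is a pin $(\nu,\nu')$ for $(\lambda,\lambda')$ with $\operatorname{Supp}\nu\subset\operatorname{Supp}\lambda$.*

**Proof.** *Step 1: construction.* The measure $\lambda$ has an atom exactly when $\lambda^{\otimes2}\{d=0\}>0$. Hence either both $\lambda$ and $\lambda'$ have atoms, or neither has. Set $\varepsilon_k=0$ for all $k$ in the first case, and $\varepsilon_k=1/k$ in the second.

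For $N\ge2$, let $C_{N,k}$ be the set of $N$-tuples of diameter at most $\varepsilon_k$. Its mass $Z_{N,k}=\lambda^{\otimes N}(C_{N,k})$ is positive. It equals the corresponding mass in $Y$, because the diameter is the largest entry of the list.

Let $\nu_{N,k}$ be the first marginal of the probability measure $\mathbf 1_{C_{N,k}}\lambda^{\otimes N}/Z_{N,k}$, and define $\nu'_{N,k}$ likewise. For each $N$, choose a weak limit point $(\nu_N,\nu'_N)$ of these pairs as $k\to\infty$. Then choose a weak limit point $(\nu,\nu')$ of $(\nu_N,\nu'_N)$ as $N\to\infty$. The measure $\nu$ is carried by the closed set $\operatorname{Supp}\lambda$.

*Step 2: counting clusters from the list.* Fix $m\ge0$, $N\ge(m+2)^2$ and $\varepsilon=\varepsilon_k$. Let $G$ be the set of $(N+m)$-tuples with no pairwise distance in $(\varepsilon,2\varepsilon]$. Let $W$ vanish outside $G$. On $G$, let $W$ be the number of $N$-element sets of indices whose points have diameter at most $\varepsilon$. We claim that $W$ is a Borel function of the list, and the same function in both spaces.

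Membership in $G$ is visible from the list. On $G$, the triangle inequality makes "at distance at most $\varepsilon$" an equivalence relation on the indices. Let $n_1\ge n_2\ge\cdots$ be the class sizes. Since $N>m$, we have $W=\binom{n_1}N$. The list reveals $e=\sum_c\binom{n_c}2$, its number of entries at most $\varepsilon$.

If $n_1\ge N$, then
$$\binom{n_1}2\le e\le\binom{n_1}2+\binom m2<\binom{n_1+1}2.$$
If $n_1<N$, the class sizes are majorized by $(N-1,m+1)$, and convexity gives
$$e\le\binom{N-1}2+\binom{m+1}2<\binom N2.$$
So $e$ tells whether $n_1\ge N$, and in that case it determines $n_1$. This proves the claim.

*Step 3: the pin property.* Assume that $(\alpha,\lambda)\approx(\alpha',\lambda')$. Let $F$ be continuous on $\mathcal R_{s+1,m}$, and take $F_1$ from Lemma 10. By Step 2, $W\cdot(F_1\circ R)$ is a bounded Borel function of the record. Its integral against $\alpha\otimes\lambda^{\otimes(N+m)}$ therefore equals its counterpart in $Y$.

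Both $G$ and the record are symmetric in the unlabelled points. Dividing by $\binom{N+m}NZ_{N,k}$, we find that
$$\frac1{Z_{N,k}}\int\mathbf 1_{C_{N,k}}(\mathbf y)\,\mathbf 1_G(\mathbf y,\mathbf x)\,F_1(R(\mathbf o;\mathbf y,\mathbf x))\,d\alpha(\mathbf o)\,d\lambda^{\otimes N}(\mathbf y)\,d\lambda^{\otimes m}(\mathbf x)\tag{6}$$
is the same in both spaces.

The factor $\mathbf 1_G$ can be dropped as $k\to\infty$. This is immediate if $\varepsilon=0$ or $m=0$. Otherwise, fix $\mathbf y\in C_{N,k}$. If $(\mathbf y,\mathbf x)\notin G$, then some $x_a$ is within $3\varepsilon$ of $y_1$ or of another $x_b$. The set of such $\mathbf x$ has measure at most
$$m^2|\lambda|^{m-1}\sup_z\lambda(\bar B(z,3\varepsilon)).$$
This tends to zero, since otherwise compactness would produce an atom of $\lambda$. The same holds in $Y$.

For $\mathbf y\in C_{N,k}$, replacing every $y_i$ by $y_1$ moves the record by at most $\varepsilon$. By uniform continuity of $F_1$, the quantity (6) thus converges, along the subsequence defining $(\nu_N,\nu'_N)$, to
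$$\int F(R(\mathbf o,z;\mathbf x))\,d\alpha(\mathbf o)\,d\nu_N(z)\,d\lambda^{\otimes m}(\mathbf x).$$
This integral equals its counterpart in $Y$ for every $N\ge(m+2)^2$. Letting $N\to\infty$ along the subsequence defining $(\nu,\nu')$ gives the same equality for $\nu,\nu'$. The construction in Step 1 did not depend on $s,\alpha,\alpha',m$ or $F$. Hence $(\nu,\nu')$ is a pin. ◀

#### A.1.4 Lemma 12 and its proof

▶ **Lemma 12** (Weighting a pin by the nearby mass). *Let $\lambda\approx\lambda'$, and let $(\nu,\nu')$ be a pin for $(\lambda,\lambda')$ with $\operatorname{Supp}\nu\subset\operatorname{Supp}\lambda$. With the notation (4), $c_\theta=c'_\theta>0$. The pairs $(\kappa_\theta\lambda/c_\theta,\kappa'_\theta\lambda'/c_\theta)$ have weak limit points as $\theta\to0$, and each limit point $(\tau,\tau')$ is a pin for $(\lambda,\lambda')$.*

**Proof.** Positivity follows from the inclusion of supports. The equality $c_\theta=c'_\theta$ follows from $(\nu,\lambda)\approx(\nu',\lambda')$ with $m=1$. Limit points exist by compactness.

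Assume that $(\alpha,\lambda)\approx(\alpha',\lambda')$, so that $(\alpha\otimes\nu,\lambda)\approx(\alpha'\otimes\nu',\lambda')$. Let $F$ be continuous on $\mathcal R_{s+1,m}$, and take $F_2$ from Lemma 10. The quantity
$$\Big(\sum_{a=0}^m\varphi_\theta(d(z,x_a))\Big)F_2(R(\mathbf o,z;x_0,\mathbf x))$$
is a continuous function of the record $R(\mathbf o,z;x_0,\mathbf x)$. Integrating it and using symmetry in $x_0,\dots,x_m$, we see that
$$\frac1{c_\theta}\int\varphi_\theta(d(z,x_0))\,F_2(R(\mathbf o,z;x_0,\mathbf x))\,d\alpha(\mathbf o)\,d\nu(z)\,d\lambda(x_0)\,d\lambda^{\otimes m}(\mathbf x)$$
is the same in both spaces.

Where the integrand is nonzero, $d(z,x_0)\le\theta$, so replacing $z$ by $x_0$ in the record moves it by at most $\theta$. By uniform continuity of $F_2$ and Lemma 10, the last display equals
$$\int F(R(\mathbf o,x_0;\mathbf x))\,d\alpha(\mathbf o)\,\frac{\kappa_\theta(x_0)}{c_\theta}\,d\lambda(x_0)\,d\lambda^{\otimes m}(\mathbf x)+o(1)$$
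as $\theta\to0$, and likewise in $Y$. Passing to the limit gives $(\alpha\otimes\tau,\lambda)\approx(\alpha'\otimes\tau',\lambda')$. ◀

#### A.1.5 Lemma 13 and its proof

▶ **Lemma 13** (Removing mass near a pin). *Let $\lambda\approx\lambda'$, let $(\nu,\nu')$ be a pin for $(\lambda,\lambda')$, and let $\theta,t>0$. With the notation (4),*
$$(\alpha,\lambda)\approx(\alpha',\lambda')\ \Longrightarrow\ (\alpha,e^{-t\kappa_\theta}\lambda)\approx(\alpha',e^{-t\kappa'_\theta}\lambda').$$

**Proof.** Using the pin $\ell$ times gives $(\alpha\otimes\nu^{\otimes\ell},\lambda)\approx(\alpha'\otimes\nu'^{\otimes\ell},\lambda')$. For $F$ continuous on $\mathcal R_{s,m}$, the quantity
$$F(R(\mathbf o;\mathbf x))\exp\Big(-\frac t\ell\sum_{i=1}^\ell\sum_{a=1}^m\varphi_\theta(d(z_i,x_a))\Big)$$
is a continuous function of $R(\mathbf o,z_1,\dots,z_\ell;\mathbf x)$, because each inner sum depends only on the list attached to $z_i$. Its integrals in the two spaces are therefore equal.

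For fixed $\mathbf x$, the law of large numbers shows that the $\nu^{\otimes\ell}$-integral of the exponential tends to $\prod_ae^{-t\kappa_\theta(x_a)}$ as $\ell\to\infty$. The same holds in $Y$, and dominated convergence gives the result. ◀

### A.2 Proofs of the other results of Section 2

#### A.2.1 Proof of Corollary 4

Isomorphic spaces clearly give the same laws. Conversely, assume that the laws agree and fix $\eta\in(0,1)$.

The function $h_k(x)=P_X(\bar B(x,1/k))$ is positive and upper semicontinuous. Choose $a_k>0$ with $P_X(h_k<a_k)\le\eta2^{-k}$, and set
$$K=\{x:\ h_k(x)\ge a_k\text{ for all }k\ge1\}.$$
This set is closed and has mass at least $1-\eta$. It contains at most $1/a_k$ points at pairwise distances greater than $2/k$, so it is compact. The same numbers $a_k$ define a compact set $K'\subset Y$.

The sample lies in $K$ exactly when $\beta_r(k)\ge a_k$ for all $k$. Hence $P_X(K)=P_Y(K')$, and samples from $P_X(\cdot\mid K)$ and $P_Y(\cdot\mid K')$ have lists with the same law. Theorem 2, applied on the supports of these conditional measures, shows that their distance matrices have the same law. It follows that
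$$\mathrm{TV}(P_{X,r},P_{Y,r})\le1-(1-\eta)^r.$$
Let $\eta\to0$ and apply Theorem 1. ◀

#### A.2.2 Proof of Proposition 5

The direct implication follows from the continuity of sorting.

For the converse we use [9, Theorems 1 and 2, Remark 2.11]. The Gromov-weak topology is metrizable, and $(\Xi_{Y_n})$ is relatively compact provided that:

- the sequence $(P_{Y_n,2})$ is tight;
- for every $\varepsilon>0$ there is a $\delta>0$ such that $E_n=\{y:P_{Y_n}(B(y,\varepsilon))\le\delta\}$ has $P_{Y_n}$-mass at most $\varepsilon$ for all large $n$.

Here $B$ denotes an open ball. The first condition holds because $P_{Y_n,2}=Q_{Y_n,2}$ converges.

For the second, choose $r$ such that any $r$ points of $X$ include a pair at distance less than $\varepsilon$. The lists whose entries are all at least $\varepsilon$ form a closed $Q_{X,r}$-null set. Its $Q_{Y_n,r}$-probability $p_n$ therefore tends to zero.

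Take $\delta=\varepsilon/(2r)$, and suppose that $P_{Y_n}(E_n)>\varepsilon$. Require each successive sample point to lie in $E_n$ and outside the $\varepsilon$-balls around the previous ones. Each step has conditional probability at least $\varepsilon-r\delta$, so $p_n\ge(\varepsilon/2)^r$. This is impossible for large $n$.

The sequence is thus relatively compact. Every limit point $\Xi_Y$ satisfies $Q_{Y,r}=Q_{X,r}$ for all $r$, and is isomorphic to $\Xi_X$ by Theorem 2. ◀

#### A.2.3 Proof of Proposition 6

Finiteness, symmetry and the triangle inequality are immediate.

*Point 1.* Gromov-weak convergence implies convergence for $\mathrm d^\uparrow$ by dominated convergence. Conversely, suppose that $\mathrm d^\uparrow(\Xi_{Y_n},\Xi_X)\to0$, and fix $r$. The law of $\xi_r$ is equivalent to Lebesgue measure. So every subsequence of $(\widehat Q_{Y_n,r})$ has a further subsequence converging almost everywhere to $\widehat Q_{X,r}$. Fourier inversion and dominated convergence then give convergence of the integrals of all smooth compactly supported functions. Since the limit is a probability measure, $Q_{Y_n,r}\to Q_{X,r}$ weakly, and Proposition 5 applies. Constant sequences give the separation property.

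*Point 2.* Sample $r$ independent pairs from a coupling $\gamma$. Sorting and $u\mapsto e^{iu}$ are 1-Lipschitz, so the Cauchy–Schwarz inequality gives
$$|\widehat Q_{X,r}(\xi)-\widehat Q_{Y,r}(\xi)|\le\|\xi\|_2\Big(\tbinom r2\iint|d(x,\tilde x)-d(y,\tilde y)|^2\,d\gamma\,d\gamma\Big)^{1/2}.$$
Take the infimum over $\gamma$, use $\mathbb E\|\xi_r\|_2=1$, and sum over $r$.

*Point 3.* Fix $r$ and $\xi$. The empirical characteristic function $V$ is an average of $n^r$ terms of modulus one. The terms with distinct indices have mean $\widehat Q_{X,r}(\xi)$, and the other terms form a proportion at most $r^2/(2n)$. Hence
$$|\mathbb EV-\widehat Q_{X,r}(\xi)|\le\min(2,r^2/n)\le\sqrt2\,r/\sqrt n.$$
Changing one sample point changes $V$ by at most $2r/n$. The Efron–Stein inequality, applied to the real and imaginary parts, gives $\mathbb E|V-\mathbb EV|^2\le2r^2/n$. Therefore $\mathbb E|V-\widehat Q_{X,r}(\xi)|\le3r/\sqrt n$. Integrate over $\xi$ and sum over $r$. ◀

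### A.3 Proofs of the results of Section 3

#### A.3.1 Proof of Corollary 7

We show that $A\mapsto\sum_{u\in A}f_*(u)$ is injective on lists of a given length $M$. Suppose that $A$ and $B$ have the same image. Let $\delta_n$ be the number of entries of $A$ exceeding $q_n$, minus the corresponding number for $B$. Then $|\delta_n|\le M$ and $\sum_n\delta_n2^{-n^2}=0$.

The integer $2^{n^2}\sum_{j\le n}\delta_j2^{-j^2}$ thus has absolute value at most $M\sum_{j>n}2^{n^2-j^2}\le M4^{-n}$. It vanishes for all large $n$, and hence so does $\delta_n$. The counting functions of $A$ and $B$ agree on a dense set of thresholds, so $A=B$.

By the Lusin–Souslin theorem, this injective Borel map has a Borel inverse on its image. The law of $U_r(f_*)$ therefore determines $Q_{X,r}$, and point 3 of Theorem 2 applies. ◀

#### A.3.2 Proof of Proposition 8

Subtracting a constant, we may assume that $f(0)=0$. Then $f^{-1}$ is concave, increasing, continuous and zero at zero. For any metric $d$, the function $f^{-1}\circ d$ is a metric with the same topology, and this change preserves isomorphism and non-isomorphism. It suffices to treat $f(u)=u$.

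*The spaces.* Let $T=\{(u,v):0\le u\le v\le1\}$. Associate with $(u,v)$ the path $t\mapsto1+\mathbf 1_{t\ge u}+\mathbf 1_{t\ge v}$ on $[0,1]$, with levels $1,2,3$. Let $d$ be the Lebesgue measure of the set where two paths differ. For $(u,v)$ and $(\tilde u,\tilde v)$, this set is the union of the interval between $u,\tilde u$ and the interval between $v,\tilde v$. So $d$ is a metric inducing the usual topology on $T$.

Let $P_1$ and $P_2$ have Lebesgue densities $e^u/Z$ and $e^{v-u}/Z$. In both cases the normalizing constant is $Z=e-2$.

*They are not isomorphic.* Around an interior point, small $d$-balls are $\ell^1$-balls. Hence
$$\Theta_i(x)=\limsup_{\varepsilon\to0}\frac{P_i(B(x,\varepsilon))}{2\varepsilon^2}$$
equals the density of $P_i$ on the interior of $T$, which has full measure. An isomorphism would preserve the probability that two independent points both satisfy $\Theta_i>e^{1/2}/Z$ and lie at distance greater than $1/2$.

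For $P_1$ this probability is zero, since paths with $u>1/2$ agree on $[0,1/2]$. For $P_2$ it is positive, since the interior points $(0.05,0.6)$ and $(0.4,0.95)$ satisfy $v-u>1/2$ and lie at distance $0.7$.

*Reduction to an integral identity.* For $r$ paths $(u_a,v_a)$, let $n_i(t)$ be the number at level $i$ at time $t$. The sum of their pairwise distances is
$$\int_0^1\big(n_1n_2+(r-n_3)n_3\big)\,dt.$$
The function $n_3$ depends only on the $v_a$. Also, $\sum_au_a=\int n_1\,dt$ and $\sum_a(v_a-u_a)=\int n_2\,dt$. To show that the sum of the distances has the same Laplace transform under $P_1$ and $P_2$, it is therefore enough to prove $W_1=W_2$, where
$$W_i=\int_{\prod_a[0,v_a]}\exp\Big(\int_0^1(n_i-c\,n_1n_2)\,dt\Big)du_1\cdots du_r,$$
for every $c\in\mathbb R$ and all $0<v_1<\dots<v_r<1$.

Define degree-preserving linear operators on polynomials in $x,y$ by
$$H_1x^py^q=(p-cpq)x^py^q+p\,x^{p-1}y^{q+1},$$
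$$H_2x^py^q=(q-cpq)x^py^q+p\,x^{p-1}y^{q+1}.$$
Then
$$r!\,W_i=\partial_y\,e^{(v_r-v_{r-1})H_i}\,\partial_y\cdots\partial_y\,e^{(v_2-v_1)H_i}\,\partial_y\,e^{v_1H_i}x^r.\tag{7}$$
Indeed, let $x^py^q$ represent the state $n_1=p$, $n_2=q$, and expand each exponential by Duhamel's formula around its diagonal part. The expansion is finite. The diagonal parts produce the exponential weight in $W_i$. Each off-diagonal term chooses one of the $p$ paths at level 1 and moves it to level 2, at a time that is integrated over. Each $\partial_y$ chooses which of the $q$ paths at level 2 moves to level 3 at the corresponding time $v_a$. Each of the $r!$ assignments of these times to the paths contributes $W_i$.

*Proof of the identity.* Let $g_0=1$ and $g_{j+1}=(cj-1)g_j$. Define
$$\Psi=\sum_{j\ge0}\frac{g_j}{j!}(x\partial_y)^j,\qquad\text{so that}\qquad\Psi x^py^q=\sum_{j=0}^qg_j\binom qjx^{p+j}y^{q-j}.$$
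This operator commutes with $\partial_y$ and fixes every power of $x$, including the constants.

We check that $\Psi H_1=H_2\Psi$ on $x^py^q$. Both sides contain the term $p\,x^{p-1}y^{q+1}$. For $0\le j\le q$, the coefficients of $x^{p+j}y^{q-j}$ on the two sides are
$$(p-cpq)g_j\binom qj+p\,g_{j+1}\binom{q+1}{j+1}$$
and
$$(q-j)\big(1-c(p+j)\big)g_j\binom qj+(p+j+1)g_{j+1}\binom q{j+1}.$$
Their difference is
$$\binom qj(p-q+j)\big((1-cj)g_j+g_{j+1}\big)=0.$$

Now apply $\Psi$ to (7) with $i=1$. The left side is a constant and is unchanged. On the right, moving $\Psi$ through the product turns each $H_1$ into $H_2$, and $\Psi x^r=x^r$. Hence $W_1=W_2$. ◀
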